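# A Sharp Gibbs Budget for Nonparametric Gaussian Mixture Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling with a Dirichlet process mixture for each arm is usually run with a Markov chain that is warm-started and cut off after a few iterations. We determine how few are enough for the Pólya urn Gibbs sampler. We consider non-contextual bandits in which each arm's rewards follow a Gaussian location–scale mixture, with an arbitrary unknown mixing measure on a known compact rectangle. In every round, each arm with $n$ rewards receives $b(n)$ single-site Gibbs updates, where $b$ is nondecreasing and at most linear.

We prove that if $b$ is unbounded, however slowly it grows, the expected regret attains the Burnetas–Katehakis lower bound of this infinite-dimensional model, with the exact constant. We assume that the base measures have densities bounded above and below, and that every rectangle allows means above the best one. Conversely, for every bounded $b$ and every $\varepsilon>0$, some two-armed instance with arm-specific rectangles has regret $\Omega(T^{1-\varepsilon})$.

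The proof shows that the chain follows the true density as rewards arrive, and that the rare optimistic draws that trigger exploration do not trap it.

## 1 Introduction

An agent facing a multi-armed bandit seldom knows the shape of its reward distributions. Urteaga and Wiggins [2022] proposed to let Thompson sampling [Thompson, 1933] learn that shape, by giving each arm a Dirichlet process (DP) mixture of Gaussians. The posterior has no closed form, so they run a Gibbs sampler from the previous round's state and cap the number of sweeps. They report that five or ten sweeps are enough in their experiments. The regret bound they state, of order $\sqrt T$ up to logarithms, concerns exact posterior samples.

Two questions remain. Can such an agent be as efficient as any policy for the same model? And how much inference does that take?

Ordinary approximation guarantees do not answer them. Exploration at time $t$ is driven by posterior events of probability about $1/t$. A persistent chain also creates feedback: an arm whose chain is stuck in an optimistic state keeps being played, and each new reward makes the chain larger and slower.

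We answer both questions for non-contextual Gaussian mixture bandits with compact parameter ranges (Assumption 1), sampled with the Pólya urn Gibbs chain (Algorithm 1). Our contributions are:

1. **Optimal regret with any unbounded budget.** Suppose every arm receives $b(n)\to\infty$ single-site updates per round, where $n$ is its sample size and $b$ is nondecreasing and at most linear. Then the regret matches the Burnetas–Katehakis bound (Theorem 3.3). A sweep consists of $n$ updates, so a vanishing fraction of one sweep suffices.
2. **A matching impossibility result.** Every bounded budget has regret $\Omega(T^{1-\varepsilon})$ on some instance of the same class, with arm-specific parameter ranges (Theorem 3.4).
3. **An analysis of the feedback between sampler and policy.** We construct a Lyapunov function that remains valid while rewards arrive adaptively. We also show that the Gibbs state behind an optimistic draw is, with overwhelming probability, strictly less optimistic than the draw.

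We know of no earlier proof that a Markov chain implementation of Thompson sampling attains the optimal constant in an infinite-dimensional reward model.

Section 2 reviews the background. Section 3 gives the algorithm, the two key lemmas and the theorems, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Background

### 2.1 Multi-armed bandits and Thompson sampling

**Regret.** Each arm $a$ in a finite set $\mathcal A$ yields i.i.d. rewards with mean $\mu_a$. Let $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$, and let $N_a(T)$ be the number of plays of $a$ in $T$ rounds. The frequentist regret is $R_T=\sum_a\Delta_a\,\mathbb E N_a(T)$.

**Exact Thompson sampling.** Thompson sampling draws each arm's mean from its posterior and plays the largest draw. With suitable priors it is asymptotically optimal for Bernoulli rewards [Kaufmann et al., 2012; Agrawal and Goyal, 2013], one-parameter exponential families [Korda et al., 2013], and Gaussians of unknown variance [Honda and Takemura, 2014].

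Dirichlet reweighting of the observed rewards is optimal for bounded rewards [Riou and Honda, 2020], and has been extended to several unbounded classes [Baudry et al., 2021, 2023]. These methods have no latent variables to infer.

**Approximate Thompson sampling.** A small constant inference error can cause linear regret [Phan et al., 2019]. The closest positive result is that of Mazumdar et al. [2020], who obtain logarithmic regret from a constant number of warm-started Langevin steps per round. They assume finite-dimensional, strongly log-concave models. Vashishtha and Maillard [2026] obtain logarithmic regret for bounded rewards by Dirichlet reweighting of a reservoir of logarithmic size. Neither result gives the optimal constant.

### 2.2 Bayesian nonparametric mixture models

**Dirichlet process mixtures.** For a finite measure $M$, let $\mathrm{DP}(M)$ denote the Dirichlet process of Ferguson [1973]. Given a kernel $k_\theta$, a concentration $\gamma>0$ and a base probability measure $H$, the model is
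$$G\sim\mathrm{DP}(\gamma H),\qquad \theta_i\mid G\sim G,\qquad y_i\mid\theta_i\sim k_{\theta_i}.$$
We call $\theta_1,\dots,\theta_n$ the *particles*, and write
$$M=\gamma H+\sum_{i=1}^n\delta_{\theta_i},\qquad \hat G=\frac{M}{n+\gamma}.$$
Given the particles and the data, $G\sim \mathrm{DP}(M)$ [Antoniak, 1974].

**The Pólya urn sampler.** A single-site *update* picks $i$ uniformly from $\{1,\dots,n\}$ and redraws $\theta_i$ from the law proportional to
$$k_\theta(y_i)\,(M-\delta_{\theta_i})(d\theta).\tag{1}$$
This is the random-scan form of the sampler of Escobar [1994], which is Algorithm 1 in Neal [2000].

Single-site samplers are known in practice to linger in local modes [Jain and Neal, 2004]. For finite mixtures, a scaling limit points to a convergence time of order $n^2$ updates [Ascolani et al., 2026]. Our budgets can be much smaller than that over an arm's entire history.

## 3 Budgeted Bayesian nonparametric Thompson sampling

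### 3.1 Per-arm rewards as Gaussian mixtures

Let $\theta=(w,v)$, and let $k_\theta$ be the Gaussian density with mean $w$ and variance $v$. Write $f_G=\int k_\theta\,dG$ and $\mu(G)=\int w\,dG$.

**Assumption 1.** Each arm $a$ has a concentration $\gamma_a>0$ and a known rectangle $\Theta_a=[w_a^-,w_a^+]\times[v_a^-,v_a^+]$, with $w_a^-<w_a^+$ and $0<v_a^-\le v_a^+$. Moreover:

- The base measure $H_a$ has a Lebesgue density on $\Theta_a$ that is bounded above and away from zero. The density is one-dimensional if $v_a^-=v_a^+$.
- The rewards have density $f_a^\circ=f_{G_a^\circ}$ for some probability measure $G_a^\circ$ on $\Theta_a$.
- $\mu^*<w_a^+$.

A truncated normal inverse-gamma base measure qualifies. The true mixing measures may have finite or infinite support, and no separation between components is required. Define
$$\mathcal K_a(G)=\mathrm{KL}(f_a^\circ\,\|\,f_G),\qquad I_a(x)=\min\{\mathcal K_a(G):\mu(G)\ge x\},$$
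where $G$ ranges over probability measures on $\Theta_a$.

**The lower bound.** Suppose a policy has $R_T=o(T^s)$ for all $s>0$ on every instance with these rectangles that satisfies Assumption 1. The bound of Burnetas and Katehakis [1996] then gives
$$\liminf_{T\to\infty}\frac{\mathbb E N_a(T)}{\log T}\ge\frac1{I_a(\mu^*)}\qquad\text{whenever }\Delta_a>0.\tag{2}$$
The alternatives used here are the minimizers for $I_a(x)$ as $x\downarrow\mu^*$, and $I_a$ is continuous at $\mu^*$ (Appendix A). Some restriction on the locations is necessary for logarithmic regret, since the corresponding infimum is zero when $w_a^+=\infty$.

### 3.2 Thompson sampling with a Gibbs budget

A *budget* is a nondecreasing function $b:\{1,2,\dots\}\to\{1,2,\dots\}$ with $b(n)=O(n)$.

> **Algorithm 1.** Every arm starts with no rewards and no particles. In each round:
>
> 1. Apply $b(n)$ updates (1) to each arm that has $n\ge1$ rewards.
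> 2. Draw $G_a\sim\mathrm{DP}(M_a)$ independently for each arm. Call $\mu(G_a)$ the *index* of arm $a$.
> 3. Play the arm with the largest index, breaking ties in a fixed order, and observe its reward $y$.
> 4. Give that arm a new particle, drawn from the law proportional to $k_\theta(y)M_a(d\theta)$.

We call steps 3–4 an *arrival* for the played arm. Step 4 is sequential imputation [Liu, 1996].

The sampler differs from that of Urteaga and Wiggins in three ways. It keeps the component parameters in the state, it draws the mixture weights instead of using their expectations, and it also updates arms that are not played.

#### 3.2.1 Analysis of budgeted Thompson sampling

Call a sequence of events $(E_n)$ *rare* if $\mathbb P(E_n)=O(n^{-q})$ for every $q$. The largest $n$ for which $E_n$ occurs then has finite moments of all orders. Fix an arm and drop its subscript. Let $\mathcal K_t$ be the value of $\mathcal K(\hat G)$ when the arm's index is drawn in round $t$.

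**Tracking the reward density.** The first lemma says that the chain finds the true density, and that its error is almost nonincreasing over long periods.

**Lemma 3.1.** *Let Assumption 1 hold and let $b$ be an unbounded budget. There is $\zeta>0$ such that, for each $\delta\in(0,1)$, the following sequences of events are rare.*

*(a) In some round $t\le\exp(n^\zeta)$, the arm has $n$ rewards and $\mathcal K_t>2\delta$.*

*(b) The arm is played for the $(n+1)$-th time in some round $\sigma$, and in a round $t\in(\sigma,\sigma+\exp(n^\zeta)]$ it has $n+1$ rewards and $\mathcal K_t>\max(\delta,\mathcal K_\sigma)+\delta$.*

**Optimistic draws.** A suboptimal arm waits exponentially long between plays. When it is finally played, its draw $G$ is typically close to a minimizer for $I(\mu^*)$. Given $G$, the particle measure $\hat G$ is close to one population EM step from $G$, namely
$$\mathcal TG(d\theta)=D_G(\theta)\,G(d\theta),\qquad D_G(\theta)=\int\frac{k_\theta(y)}{f_G(y)}\,f^\circ(y)\,dy .$$
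If a minimizer were a fixed point of $\mathcal T$, the chain could remain there and cause a burst of plays. For Gaussian kernels there is no such fixed point.

**Lemma 3.2.** *Let Assumption 1 hold and let $\mu(G^\circ)<x<w^+$. If $G$ attains $I(x)$, then $\mathcal K(\mathcal TG)<I(x)$.*

**Regret bound.** Together, the lemmas show that late plays of a suboptimal arm are far apart. The intervals between them are long enough for the chain to mix.

**Theorem 3.3.** *Under Assumption 1, Algorithm 1 with any unbounded budget satisfies*
$$\lim_{T\to\infty}\frac{R_T}{\log T}=\sum_{a:\Delta_a>0}\frac{\Delta_a}{I_a(\mu^*)}.$$

#### 3.2.2 Computational budget

A fixed number of sweeps per round costs order $T^2$ updates over $T$ rounds. Theorem 3.3 needs at most $|\mathcal A|\,T\,b(T)$, where $b$ may grow like $\log\log n$ or more slowly. The growth cannot be dropped.

**Theorem 3.4.** *Let $b$ be a bounded budget and let $\gamma_1,\gamma_2,\varepsilon>0$. There is a two-armed instance satisfying Assumption 1, with uniform base measures on arm-specific rectangles, on which Algorithm 1 has $R_T\ge cT^{1-\varepsilon}$ for some $c>0$ and all $T$.*

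Thus a budget makes Algorithm 1 asymptotically optimal on every instance satisfying Assumption 1 if and only if it is unbounded.

## 4 Conclusion

For Gaussian mixture bandits with compact parameter ranges, a warm-started Pólya urn sampler attains the optimal logarithmic regret with any unbounded budget, and no bounded budget does so on all instances. This gives a theoretical basis for the short Gibbs runs proposed by Urteaga and Wiggins.

The results do not cover contexts, rewards outside the mixture model, untruncated base measures, or the collapsed sampler. They count Gibbs updates rather than arithmetic operations, and treat the draws in Algorithm 1 as exact. They are also asymptotic, and the lower-order terms depend on how slowly $b$ grows.

## A Notation and elementary facts

Appendices A–D concern one arm, whose mean we denote by $\mu$.

- Positive constants $c,C$ may change between lines. They may depend on the instance, the priors, the budget and previously fixed tolerances, but never on $n$, the data or the particles.
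- The arm's rewards are an i.i.d. sequence $y_1,y_2,\dots$, revealed in order. We write $\mathbb E_Y$ for integration of a generic reward $Y\sim f^\circ$.
- $\Pi=\mathrm{DP}(\gamma H)$ is the prior. $\Pi_n$ is the joint posterior of $G$ and the particles given $y_{1:n}$, and $\pi$ is its particle marginal.
- For $S\subseteq[n]$, put $L_S(G)=\prod_{i\in S}f_G(y_i)$ and $Z_S=\int L_S\,d\Pi$. We omit $S$ when $S=[n]$.
- $\|\cdot\|$ is the total variation norm of a signed measure.

Choose $\rho(y)=C_0(1+y^2)\ge1$ such that, on $\Theta$,
$$|\log k_\theta(y)|\le\rho(y),\qquad |\log k_\theta(y)-\log k_{\theta'}(y)|\le\rho(y)\min(1,|\theta-\theta'|).$$
Any two mixture densities then have ratio at most $e^{\rho}$. Fix $c_0\in(0,1]$ with $\mathbb E_Ye^{c_0\rho}<\infty$.

**(F1) Continuity.** The mixing measures form a weakly compact set, on which $\mathcal K$ is convex and, by dominated convergence, continuous. If $\mathcal K(G)=0$, then $\mu(G)=\mu$. Hence for each $\varepsilon>0$ there is $\delta\in(0,1)$ such that $\mathcal K(G)\le2\delta$ implies $|\mu(G)-\mu|<\varepsilon/2$. It also follows that $I$ is convex, zero up to $\mu$, strictly increasing on $[\mu,w^+]$, and continuous below $w^+$.

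**(F2) Uniform convergence.** Suppose $\psi_G(y)$ is continuous in $G$ and $|\psi_G|\le\rho$. Then, for each $\delta>0$, the events
$$\sup_G\Big|\frac1n\sum_{i\le n}\psi_G(y_i)-\mathbb E_Y\psi_G\Big|>\delta$$
are rare. Indeed, compactness gives finitely many brackets of small $L^1$ width, and Chernoff's bound applies to their endpoints.

**(F3) Concentration of the index.** For bounded $h$, $x>0$ and $G\sim\mathrm{DP}(M)$,
$$\mathbb P\Big(\Big|\int h\,d(G-\hat G)\Big|\ge x\Big)\le2e^{-cn},$$
where $c$ depends only on $x$ and $\sup|h|$. To see this, write $G=\Gamma/\Gamma(\Theta)$, where $\Gamma$ is a gamma process with $\mathbb E e^{\int u\,d\Gamma}=e^{-\int\log(1-u)\,dM}$. Apply Markov's inequality with $u=s\{\pm(h-\int h\,d\hat G)-x\}$ and a small $s>0$.

## B Tracking the reward density

Let $\beta=1/10$ and $\mathcal Y_n=\{y:\rho(y)\le\beta\log n\}$. Fix $\zeta>0$, the same for all arms, with $8\zeta<c_0\beta/2$. Put $\eta=n^{-8\zeta}$, so that $\mathbb E_Y[\rho;\mathcal Y_n^c]=o(\eta)$.

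Call $y_{1:n}$ *regular* if its empirical distribution function is uniformly within $n^{-1/3}$ of the true one. This fails with probability at most $2\exp(-2n^{1/3})$ [Massart, 1990].

A *step* is an update or an arrival, and a superscript $+$ denotes a value after a step. The reward in an arrival is independent of the past.

We use an exponential drift argument in the manner of Hajek [1982]. The function $\Phi$ below is a discrete version of the relative entropy potential of Csiszár and Tusnády [1984], with a correction for nearly empty regions of $\Theta$.

**Lemma B.1.** *Fix $\delta\in(0,1)$. There are $\kappa\in(0,1]$, $\lambda_0\ge1$, and a function $\Phi$ of the particles with $-C\le\Phi\le\log(n+1)$, such that the following holds for large $n$, uniformly in $\lambda\in[\lambda_0,n^{3\zeta}]$. Put*
$$W=\exp\{\lambda\mathcal K(\hat G)-\kappa\Phi\}.$$
*If the sample is regular and $\mathcal K(\hat G)>\delta$, then, conditionally on the past,*
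$$\mathbb EW^+\le e^{-c/n}W\ \text{ for an update},\qquad \mathbb EW^+\le e^{C/n}W\ \text{ for an arrival}.$$
*From any state, a step increases $\mathcal K(\hat G)$ by at most $\eta$.*

*Proof.* **The new particle.** Let $\theta'$ be the particle drawn in the step, and let $Q$ be its law. Put $\tilde n=n+\gamma$ and
$$D^n(\theta)=\mathbb E_Y[k_\theta/f_{\hat G};\mathcal Y_n],\qquad g=(1-4n^{-\beta})D^n,\qquad \chi^2=\int(g-1)^2d\hat G .$$
Then $n^{-\beta}/2\le D^n\le n^\beta$ and $\int g\,d\hat G\ge1-\eta$. We claim that
$$Q\ge g\hat G,\qquad\text{and hence}\qquad\|Q-\hat G\|\le\chi+\eta.\tag{3}$$

For an arrival, $Q=D_{\hat G}\hat G$, so the claim is immediate. For an update, let $\hat D^n$ be the empirical version of $D^n$. The function $1_{\mathcal Y_n}k_\theta/f_{\hat G}$ has variation at most $Cn^\beta\log n$, so regularity gives $|\hat D^n-D^n|\le n^{-2\beta}$. Discard the sites with $y_i\notin\mathcal Y_n$, and enlarge the normalizing constant of (1) to $f_M(y_i)$. This gives $Q\ge(\hat D^n-n^{\beta-1})\hat G\ge g\hat G$.

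**The change in $\mathcal K$.** Let $r_\theta=k_\theta/f_M$. An update multiplies $f_{\hat G}$ by
$$1-r_{\theta_i}+r_{\theta'}\ge(1-r_{\theta_i})(1+r_{\theta'}).$$
An arrival multiplies it by $(1+r_{\theta'})\tilde n/(\tilde n+1)$. On $\mathcal Y_n$ we have $r_\theta\le n^{\beta-1}$, so $\mathbb E_Y\log(1+r_{\theta'})\ge g(\theta')/\tilde n$. Therefore
$$\mathcal K^+-\mathcal K\le X_1:=d-g(\theta')/\tilde n,$$
where $d=d_i:=-\mathbb E_Y\log(1-r_{\theta_i})$ for an update, and $d=1/n$ for an arrival.

For $r=r_{\theta_i}$, we have $-\log(1-r)\le r+r^2$ on $\mathcal Y_n$. Everywhere, $1/(1-r)\le1+e^\rho$, and so
$$-\log(1-r)\le r\{1-\log(1-r)\}\le3\rho r.$$
Since $\sum_ir_{\theta_i}\le1$, we obtain $d_i\le\eta$ and $\sum_id_i\le1+\eta$. This proves the last assertion of the lemma.

By (3), $\mathbb Eg(\theta')\ge\int g^2d\hat G\ge1+\chi^2-2\eta$. Thus, for both kinds of step,
$$\mathbb EX_1\le\frac{C\eta-\chi^2/2}{n},\qquad \mathbb EX_1^2\le\frac{C\eta}n,\qquad |X_1|\le\eta.\tag{4}$$

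**Construction of $\Phi$.** Choose a bounded interval $\mathcal Y$ with $\mathbb E_Y[1+\rho;\mathcal Y^c]\le\delta/4$. Partition $\Theta$ into finitely many cells $A_j$ of positive $H$-measure, and set
$$p_j=G^\circ(A_j),\qquad k_j=\inf_{\theta\in A_j}k_\theta,\qquad D_j=\mathbb E_Y[k_j/f_{\hat G};\mathcal Y].$$
Take the cells so small that $\sum_jp_jk_j\ge(1-\delta/8)f^\circ$ on $\mathcal Y$. Using $x\ge1+\log x$ and $\mathcal K(\hat G)>\delta$, we get
$$\sum_jp_jD_j\ge(1-\delta/8)(1+3\delta/4)\ge1+\delta/2.\tag{5}$$
The $D_j$ are bounded by a constant $R$. Let $N_j$ count the particles in $A_j$, and put $\alpha=\gamma\min_jH(A_j)$.

Set $e_0=\delta/20$, $B=1+1/e_0$ and $z=1/(1+e_0)$. Let $\varphi$ be a smooth function with values in $[0,1]$, equal to $0$ up to $1+2e_0$ and to $1$ from $1+3e_0$ onward. For a constant $B'$ chosen below, define
$$F(N,D)=\sum_{i=0}^{N-1}\frac1{i+B}-B'\varphi(D)z^N,\qquad \Phi=\sum_jp_jF(N_j,D_j).$$
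The increment $\nabla F(N,D)=F(N+1,D)-F(N,D)$ is positive, decreasing in $N$, and at most $C/(N+1)$.

Let $0\le D'\le D\le R$ with $D'\ge D-e_0$. Since $zD'\ge1$ whenever $\varphi(D)>0$,
$$
\begin{aligned}
&D'(N+\alpha)\nabla F(N,D)-N\nabla F(N-1,D)\\
&\qquad\ge D'-1-e_0-\frac{(D'-1)_+B}{N+B}+B'\varphi(D)(1-z)\alpha z^N .
\end{aligned}
$$
The fraction is at most $3e_0$ if $D\le1+3e_0$ or $N\ge RB/e_0$. Choose $B'$ so that the last term is at least $R$ in all other cases. Then
$$D'(N+\alpha)\nabla F(N,D)-N\nabla F(N-1,D)\ge D-1-5e_0.\tag{6}$$

**The change in $\Phi$.** In an update, cell $A_j$ loses a particle with probability $N_j/n$. By (3), it gains one with probability at least $D_j'(N_j+\alpha)/n$, where $D_j'=(1-4n^{-\beta})D_jn/\tilde n\ge D_j-e_0$. Thin the gains at random so that they have exactly this probability.

Let $\xi_j^+$ indicate a retained gain and $\xi_j^-$ a loss. Monotonicity and concavity of $F$ in $N$ give $\Phi^+-\Phi\ge X_2+X_3$, where
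$$X_2=\sum_jp_j\{\xi_j^+\nabla F(N_j,D_j)-\xi_j^-\nabla F(N_j-1,D_j)\},$$
$$X_3=-B'\sum_jp_jz^{N_j^+}\{\varphi(D_j^+)-\varphi(D_j)\}.$$
By (5) and (6), $\mathbb EX_2\ge\delta/(4n)$. Also $|X_2|\le C$ and $\mathbb EX_2^2\le C/n$.

The kernel is bounded above and below on $\mathcal Y$. Hence
$$\varphi(D_j^+)-\varphi(D_j)=\int\psi_j\,d(\hat G^+-\hat G)+O(n^{-2}),$$
where $\psi_j$ is determined by the current state and $|\psi_j|\le C$. This difference is $O(1/n)$, and by (3) its mean is $O((\chi+\eta)/n)$.

The count $N_j$ changes with probability at most $(2N_j+\gamma)/n+\chi+\eta$, and $N_jz^{N_j}$ is bounded. Replacing $z^{N_j^+}$ by $z^{N_j}$ therefore changes $\mathbb EX_3$ by $O((\chi+\eta)/n)$. We conclude that
$$|X_3|\le C/n,\qquad|\mathbb EX_3|\le C(\chi+\eta)/n .$$

**Conclusion.** For small $\kappa$ and large $n$, the variable $\lambda X_1-\kappa(X_2+X_3)$ lies in $[-1,1]$, where $e^x\le1+x+x^2$. For an update this gives
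$$\mathbb E\frac{W^+}{W}\le1+\frac1n\Big(-\frac{\kappa\delta}4+C\kappa^2+C\kappa\chi-\frac{\lambda\chi^2}2+C\lambda^2\eta\Big).$$
First choose $\kappa$ with $C\kappa\le\delta/16$. Then choose $\lambda_0$ so that $C\kappa\chi-\lambda_0\chi^2/2\le\kappa\delta/16$ for all $\chi$. Since $\lambda^2\eta\le n^{-2\zeta}$, the bound for updates follows.

In an arrival no count decreases, so $\Phi^+-\Phi\ge-C/n$. Together with (4), this gives the bound for arrivals. ∎

**Proof of Lemma 3.1.** Fix a large $N$. Start at any stopping time at which the sample size lies in $[N,N^2]$. Follow the arm until $\mathcal K\le\delta$, or the sample is irregular, or its size exceeds $N^2$. Call this an *excursion*. Measure its duration $S$ in sweeps, counting $1/j$ for an update at sample size $j$.

Let $A$ increase by $c/j$ at each such update and decrease by $C/j$ at each arrival, with the constants of Lemma B.1. Then $e^AW$ is a supermartingale during the excursion, for each $\lambda\in[\lambda_0,N^{3\zeta}]$.

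Every arrival except the first is preceded by at least $b(N)\ge2C/c$ updates at the same sample size. Hence $A\ge cS/2-1$. Ville's inequality, first with $\lambda=\lambda_0$ and then with $\lambda=N^{3\zeta}$, gives the following bounds conditionally on the past:
$$\mathbb P(S\text{ reaches }s)\le CN^2e^{-cs/2},\tag{7}$$
$$\mathbb P(\mathcal K\text{ rises }\delta/2\text{ above its initial value})\le\exp(-\delta N^{3\zeta}/4).\tag{8}$$

Suppose that $\mathcal K$ moves from a value $x$ to a value above $\max(\delta,x)+\delta$, while the samples are regular and have sizes in $[N,N^2]$. Then the event in (8) occurs for some excursion. If $\mathcal K$ stays above $\delta$, start that excursion at the beginning. Otherwise start it one step after the last visit to $\{\mathcal K\le\delta\}$, where $\mathcal K\le\delta+\eta\le3\delta/2$.

At sample sizes up to $n+1$, a period of $\exp(n^\zeta)$ rounds contains at most $Cn\exp(n^\zeta)$ steps. Irregularity at some size in $[\sqrt n,n+1]$ is rare. A union bound over starting steps in (8), with $N=n$, proves (b).

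For (a), take $N=\lceil\sqrt n\rceil$. Growing from $N$ to $n$ rewards takes at least $b(N)\log(n/N)$ sweeps. Because $b(N)\to\infty$, (7) shows that it is rare for this to happen without a visit to $\{\mathcal K\le\delta\}$. After that visit the same union bound applies, since $N^{3\zeta}\ge n^{3\zeta/2}$. ∎

We also need a version without arrivals. Apply (7) and (8) to the last $n^2$ updates of a run. For large $n$, a regular sample and any initial state,
$$\mathbb P\big(\mathcal K(\hat G)\le2\delta\text{ after }u\text{ updates}\big)\ge3/4\qquad\text{for all }u\ge n^2.\tag{9}$$

## C Prior mass and mixing of an idle arm

For $n\ge1$, let $\ell=\log(n+2)$ and $\bar\rho=\max_{i\le n}\rho(y_i)$. Let $n_{\rm out}$ be the number of $i\le n$ with $\rho(y_i)>\ell^3$, and put
$$\Lambda=(\ell^3+n_{\rm out})\log\{(n+2)\bar\rho\}.$$
The next lemma uses moment matching, as in Ghosal and van der Vaart [2001].

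**Lemma C.1.** *For each $\varepsilon>0$ there is $C$ such that, for all data, all $G$ and all $S\subseteq[n]$,*
$$\int_{|\mu(G')-\mu(G)|<\varepsilon}L_S(G')\,\Pi(dG')\ge e^{-C\Lambda}L_S(G).\tag{10}$$
*Moreover, $\mathbb Ee^{q\ell\Lambda}\le\exp(C_q\ell^5)$ for each $q>0$.*

*Proof.* Let $n'=C_1(n+2)$, with $C_1$ large. On $\{\rho\le\ell^3\}$, the function $\log k_\theta(y)$ is a quadratic in $y$ of absolute value at most $\ell^3$. Truncating the exponential series therefore approximates $k_\theta$ there, with relative error at most $1/n'$, by a polynomial in $y$ of degree $O(\ell^3)$. Its coefficients are continuous in $\theta$.

By Carathéodory's theorem, some $\tilde G$ with $J\le C(\ell^3+n_{\rm out})$ atoms has the same integrals as $G$ for these coefficients, for $w$, and for $k_\theta(y_i)$ at the $n_{\rm out}$ remaining observations. Thus $\mu(\tilde G)=\mu(G)$, and $f_{\tilde G}(y_i)\ge e^{-C/n'}f_G(y_i)$ for all $i$.

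Partition $\Theta$ into cells of diameter at most $1/(n'\bar\rho)$ and $H$-mass at least $c(n'\bar\rho)^{-2}$. Write $G'=\Gamma/\Gamma(\Theta)$ for a gamma process with shape measure $\gamma H$. Require that
$$\Gamma(A)-\tilde G(A)\in\Big[\frac1{4n'J},\frac1{2n'J}\Big]$$
for each cell $A$ charged by $\tilde G$, and that $\Gamma$ gives the rest of $\Theta$ mass at most $1/(2n')$.

These are at most $J+1$ independent events. By the form of the gamma density, each has probability at least $(n'\bar\rho)^{-C}$. On their intersection, $G'(A)\ge\tilde G(A)/(1+1/n')$ for every cell. Hence $f_{G'}(y_i)\ge e^{-C/n'}f_G(y_i)$ and $|\mu(G')-\mu(G)|\le C/n'<\varepsilon$. This proves (10).

For the moment bound, let $V=\sum_{i\le n}\rho(y_i)1\{\rho(y_i)>\ell^3\}$. Then $n_{\rm out}\le\min(n,V/\ell^3)$ and $\bar\rho\le\ell^3+V$. Considering $V\le n^2$ and $V>n^2$ separately gives $\ell\Lambda\le C(\ell^5+V/\ell)$. Also
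$$\mathbb Ee^{c_0V/2}\le(1+Ce^{-c_0\ell^3/2})^n\le C.$$
This proves the bound once $Cq/\ell\le c_0/2$. For the finitely many other $n$, $e^{q\ell\Lambda}$ is bounded by a polynomial in $\bar\rho$. ∎

**Lemma C.2.** *For all data and every initial state, after at least $j\lceil e^{C\ell\Lambda}\rceil$ updates the law of the particles is within total variation distance $2^{-j}$ of $\pi$.*

*Proof.* **Spectral gap.** We use canonical paths [Jerrum and Sinclair, 1989]. Let $P_i$ be the update at site $i$. The chain $n^{-1}\sum_iP_i$ is reversible and positive semidefinite on $L^2(\pi)$. Its Dirichlet form at a bounded function $h$ is $n^{-1}\int\Psi\,d\pi$, where $\Psi=\sum_i(h-P_ih)^2$.

Let $\nu_S$ be the prior law of the particles indexed by $S$. It gives a partition into $K$ clusters of sizes $n_1,\dots,n_K$ the probability $\gamma^K\prod_l(n_l-1)!/(\gamma)_{|S|}$, where $(\gamma)_j$ is the rising factorial. The cluster values are independent with law $H$. Consequently, for $|S|=j$,
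$$\nu_S\otimes\nu_{S^c}=\frac{(\gamma)_n}{(\gamma)_j(\gamma)_{n-j}}\,1\{S\text{ is a union of clusters}\}\,\nu_{[n]}.\tag{11}$$
The ratio in (11) is at most $\binom nje^{C\ell}$.

Doubling $\gamma$ in the partition formula and using (10) gives
$$\int2^K\,d\pi\le\frac{(2\gamma)_n}{(\gamma)_n}\,\frac{\sup_GL(G)}Z\le e^{C\Lambda}.$$
So $K\le K_0:=C\Lambda$ with $\pi$-probability at least $1/2$.

Order the sites uniformly at random, and let $S_j$ consist of the first $j$. For $s=j/n$, we have $\binom njs^j(1-s)^{n-j}\ge1/(n+1)$ and
$$\sum_Ss^{|S|}(1-s)^{n-|S|}Z_SZ_{S^c}=\iint L\big(sG+(1-s)G'\big)\,d\Pi\,d\Pi\le e^{C\Lambda}Z .$$
By Markov's inequality, after enlarging $C$, with probability at least $1/2$ we have $Z_{S_j}Z_{S_j^c}\le e^{C\Lambda}Z$ for all $j$. Call such an order good.

Draw particle vectors $x,x'$ independently from $\pi$. Let $x^j$ equal $x'$ on $S_j$ and $x$ elsewhere. Let $E$ be the event that the order is good and $x'$ has at most $K_0$ clusters. Then $\mathbb P(E)\ge1/4$, and $E$ is independent of $x$.

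The marginal of $\pi$ on $S$ has $\nu_S$-density at most
$$\prod_{i\in S}k_{\theta_i}(y_i)\,\frac{\sup_GL_{S^c}(G)}Z\le\prod_{i\in S}k_{\theta_i}(y_i)\,\frac{e^{C\Lambda}Z_{S^c}}Z .$$
Combine this with (11) and the factor $\binom nj^{-1}$ from the choice of $S_j$. It follows that the law of $x^j$ restricted to $E$ has $\pi$-density at most $e^{C\Lambda}$ times the number of unions of at most $K_0$ clusters. That number is at most $(n+1)^{K_0}$, so the density is at most $e^{C\ell\Lambda}$.

Since $P_ih$ does not depend on coordinate $i$, Cauchy–Schwarz gives $(h(x)-h(x'))^2\le4n\sum_{j=0}^n\Psi(x^j)$. Therefore
$$\tfrac14\mathrm{Var}_\pi h\le\mathbb E[(h(x)-h(x'))^2;E]\le e^{C\ell\Lambda}\int\Psi\,d\pi,$$
and the spectral gap is at least $e^{-C\ell\Lambda}$.

**Arbitrary initial states.** Let $u=\lceil e^{C'\ell\Lambda}\rceil$ and $r=(C'un^2e^{n\bar\rho})^{-1}$, with $C'$ large. Perturb the initial state by replacing each distinct value with an independent draw from $H$, conditioned to lie within distance $r$ of that value.

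The perturbed state has $\pi$-density at most $(Cne^{\bar\rho}r^{-2})^n$. The logarithm of this bound is $O(n^2\bar\rho+n\log u)$. By the gap estimate, the perturbed chain is within $1/16$ of $\pi$ after $u$ updates.

Couple the original and perturbed chains so that they choose the same site, and then either copy the same particle or make the same fresh draw. The weights of these choices differ by factors of at most $e^{\bar\rho r}$. The coupling therefore fails within $u$ updates with probability at most $2u\bar\rho r\le1/16$.

Since $\pi\le e^{n\bar\rho}\nu_{[n]}$, the $\pi$-probability that some particle lies within $r$ of an initial value is at most $Cn^2e^{n\bar\rho}r\le1/16$. If the coupling succeeds and the perturbed chain has no such particle, all initial values have disappeared and the two chains coincide.

Thus the original chain is within $1/4$ of $\pi$ after $u$ updates. Submultiplicativity of the worst-case distance completes the proof. ∎

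## D Optimistic posterior draws

**Proof of Lemma 3.2.** Write $D=D_G$. Jensen's inequality gives the EM inequality [Dempster et al., 1977]
$$\mathcal K(G)-\mathcal K(\mathcal TG)\ge\int D\log D\,dG .$$
Since $\int D\,dG=1$, it suffices to rule out $D=1$ $G$-almost everywhere.

We first derive a constrained form of the gradient condition of Lindsay [1983]. By (F1), $\mu(G)=x$, and $I$ has a subgradient $\lambda>0$ at $x$. Every $G'$ therefore satisfies
$$\mathcal K(G')\ge\mathcal K(G)+\lambda(\mu(G')-x).$$
Take $G'=(1-s)G+s\delta_\theta$ and let $s\downarrow0$. Monotone convergence gives
$$u(w,v):=D(w,v)+\lambda(w-x)\le1\qquad\text{on }\Theta.$$
Since $\int u\,dG=1$, equality holds $G$-almost everywhere. If also $D=1$ $G$-almost everywhere, then $G$ is concentrated on $\{w=x\}$. Note that $w^-<x<w^+$. There are two cases.

*Case 1: $G=\delta_{(x,v^-)}$.* With $s=(w-x)/v^-$,
$$D(w,v^-)=\int\exp\{s(w'-x)+s^2(v'-v^-)/2\}\,G^\circ(dw',dv').$$
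The second derivative at $s=0$ is positive, because $G^\circ\ne G$. So $u(\cdot,v^-)$ cannot have a maximum at the interior point $x$, a contradiction.

*Case 2: $u(x,v_0)=1$ for some $v_0>v^-$.* The function $D(\cdot,v)$ is the convolution of $f^\circ/f_G$ with a centered Gaussian of variance $v$. Let $(B_t)$ be a Brownian motion started at $x$. Let $\tau$ be its exit time from $(w^-,w^+)$, capped at $v_0-v^-$. The strong Markov property gives
$$1=u(x,v_0)=\mathbb E\,u(B_\tau,v_0-\tau).$$
Since $u\le1$ on $\Theta$, the integrand equals $1$ almost surely. Killed Brownian motion has a positive density on $(w^-,w^+)$, so $u(w,v^-)=1$ for almost every $w$ in that interval.

Because $D(x,v_0)<\infty$ and $v^-<v_0$, the function $D(\cdot,v^-)$ is finite and analytic on $\mathbb R$. Hence $D(w,v^-)=1-\lambda(w-x)$ for all real $w$, which contradicts $D\ge0$. ∎

**Lemma D.1.** *Let $\mu<x<w^+$. There is $c_1\in(0,I(x)/4]$ such that, for every sufficiently small $\varepsilon>0$, the following hold outside a rare sequence of data events:*
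$$\Pi_n\big(\mu(G)>x-\varepsilon\big)\le e^{-n(I(x-\varepsilon)-\varepsilon)},\tag{12}$$
$$\Pi_n\big(\mu(G)>x-\varepsilon,\ \mathcal K(\hat G)>I(x)-c_1\big)\le e^{-n(I(x)+c_1)}.\tag{13}$$

*Proof.* The prior has full weak support, so $\Pi(\mathcal K<\delta)>0$ for every $\delta>0$. Apply (F2) to $\log(f^\circ/f_G)$. Outside rare events, every measurable set $B$ of mixing measures then satisfies
$$\Pi_n(G\in B)\le\exp\{-n(\inf_B\mathcal K-4\delta)\}.\tag{14}$$
This gives (12).

For a continuous function $h$ on $\Theta$ with $|h|\le1$, put $\psi_G(y)=\int hk_\theta(y)\,dG/f_G(y)$. Then $\int h\,d\mathcal TG=\mathbb E_Y\psi_G$, so $\mathcal T$ is weakly continuous. By compactness and Lemma 3.2, there is $c_2>0$ such that
$$\mu(G)\ge x-c_2\ \text{ and }\ \mathcal K(G)\le I(x)+c_2\quad\Longrightarrow\quad\mathcal K(\mathcal TG)\le I(x)-2c_2 .$$
In particular, $2c_2\le I(x)$.

Under $\Pi_n(\cdot\mid G)$ the particles are independent, and $h(\theta_i)$ has mean $\psi_G(y_i)$. By uniform continuity, two measures have values of $\mathcal K$ within $c_2$ of each other whenever their integrals of finitely many fixed functions $h$ are close enough. So (F2) and Hoeffding's inequality give $c_3>0$ such that, outside rare events and for all $G$,
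$$\Pi_n\big(\mathcal K(\hat G)>\mathcal K(\mathcal TG)+c_2\mid G\big)\le e^{-c_3n}.$$

Let $c_1=\min(c_2,c_3)/2$ and $\varepsilon\le c_2$. Split the event in (13) according to whether $\mathcal K(G)>I(x)+c_2$. By (14), its probability is at most
$$e^{-n(I(x)+c_2-4\delta)}+e^{-n(I(x-\varepsilon)+c_3-4\delta)}.$$
For small $\varepsilon$ and $\delta$, this proves (13). ∎

## E Asymptotic regret bound

For a given arm, let $U_n(x)$ count the rounds in which it has $n$ rewards and the indices of *all* arms are at most $x$. The next lemma adapts the waiting-time argument of Agrawal and Goyal [2013] to dependent draws.

**Lemma E.1.** *Let the integer $s\ge1$ and the number $p>0$ be functions of $y_{1:n}$. Suppose that, from every state and after any $u\ge s$ updates, the index exceeds $x$ with probability at least $p$. Then*
$$\mathbb P(U_n(x)>js\mid y_{1:n})\le(1-p)^j.$$
*For $x<w^+$ and $n\ge1$, one may take $s=\lceil e^{C\ell\Lambda}\rceil$ and $p=\Pi_n(\mu(G)>x)/2$. For $n=0$, the bound holds with $s=1$ and $p=\Pi(\mu(G)>x)$.*

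*Proof.* Condition on the history when the arm reaches $n$ rewards. If it never does, $U_n(x)=0$. Continue this arm as if it were never played again, and continue the other arms as a bandit without it. These two processes are independent. They agree with the real process through the index draws of the round in which the arm is next played.

Let $t_1<t_2<\cdots$ be the rounds in which all indices of the second process are at most $x$. If $U_n(x)>js$, the arm's own index is at most $x$ in rounds $t_s,t_{2s},\dots,t_{js}$. Given the second process, the Markov property bounds the probability of this by $(1-p)^j$.

The stated choice of $s$ follows from Lemma C.2, since $\Pi_n(\mu(G)>x)\ge e^{-n\bar\rho}\,\Pi(\mu(G)>x)$. ∎

**Proof of Theorem 3.3.** Fix a suboptimal arm $a$, write $I=I_a(\mu^*)$, and take $c_1$ from Lemma D.1 with $x=\mu^*$. Choose $\varepsilon>0$ small enough for that lemma, with $2\varepsilon$ below every positive gap, and such that
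$$\mu^*+2\varepsilon<w_a^+,\qquad I_a(\mu^*+2\varepsilon)<I+\frac{c_1}4,\qquad I_a(\mu^*-2\varepsilon)>\max\Big(I-\frac{c_1}2,\,2\varepsilon\Big).$$
Call a round *low* if all indices are at most $\mu^*-\varepsilon$. Call it *inflated* if the played arm's index exceeds its true mean by at least $\varepsilon$.

**Step 1: few rounds are inflated.** By Lemma 3.1(a), (F1) and (F3), there is a random variable $X$, with all moments finite, that has the following property. In every round $t$, each arm with more than
$$\bar n(t)=X+(\log t)^{1/\zeta}$$
rewards has an index at distance less than $\varepsilon$ from its true mean. In particular, at most $|\mathcal A|(\bar n(t)+1)$ of the first $t$ rounds are inflated.

**Step 2: the last low round has finite mean.** In this step, consider an optimal arm and write $U_n=U_n(\mu^*-\varepsilon)$. Let $G'$ maximize $L$, and choose $q\in(0,1)$ with $q(w^+-w^-)\le\varepsilon/2$.

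The mixture $(1-q)G^\circ+qG'$ has mean at least $\mu^*-\varepsilon/2$. By the arithmetic–geometric mean inequality, its likelihood is at least $L(G^\circ)^{1-q}Z^q$. So (10) gives
$$\Pi_n(\mu(G)>\mu^*-\varepsilon)\ge e^{-C\Lambda}\{L(G^\circ)/Z\}^{1-q}.$$
Since $\mathbb E[Z/L(G^\circ)]=1$, Lemma E.1, Hölder's inequality and Lemma C.1 yield, for every event $E$ determined by $y_{1:n}$,
$$\mathbb E[U_n;E]\le\mathbb E\big[e^{C\ell\Lambda}\{Z/L(G^\circ)\}^{1-q};E\big]\le e^{C\ell^5}\,\mathbb P(E)^{q/2}.$$
Thus each $U_n$ is integrable, and the contributions of irregular samples are summable in $n$.

For regular samples and large $n$, (9), (F1) and (F3) allow $s=n^2$ and $p=1/2$ in Lemma E.1. Hence
$$U=\sum_{n\ge0}U_n1\{U_n>n^3\}$$
has finite mean.

Suppose round $t$ is low. By Step 1, every optimal arm then has at most $\bar n(t)$ rewards. Each round up to $t$ is low, is inflated, or plays an optimal arm. Therefore
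$$t\le U+(\bar n(t)+1)^4+2|\mathcal A|(\bar n(t)+1).$$
It follows that no round after $T_0:=C(1+U+X^4)$ is low, and $\mathbb ET_0<\infty$.

**Step 3: arm $a$ does not wait too long.** From now on, all single-arm notation refers to $a$. Let $\sigma_n$ be the round of its $n$-th play, with $\sigma_0=0$. A round in which some index exceeds $\mu^*+\varepsilon$ is inflated. So every $t\le\sigma_{n+1}$ satisfies
$$t\le\sum_{j\le n}U_j(\mu^*+\varepsilon)+|\mathcal A|(\bar n(t)+1).\tag{15}$$
In particular, all $\sigma_n$ are almost surely finite.

Let $G'$ attain $I_a(\mu^*+2\varepsilon)$, and let $\Lambda_j$ be the value of $\Lambda$ for $y_{1:j}$. By (10),
$$\Pi_j(\mu(G)>\mu^*+\varepsilon)\ge e^{-C\Lambda_j}\,\frac{L_{[j]}(G')}{L_{[j]}(G^\circ)}\,\frac{L_{[j]}(G^\circ)}{Z_{[j]}}.$$
Fix $\delta>0$. Outside rare events, the following hold for all $1\le j\le n$:
$$\Lambda_j\log(j+2)\le\delta n,\qquad \frac{L_{[j]}(G^\circ)}{L_{[j]}(G')}\le e^{n(I+c_1/4)},\qquad \frac{Z_{[j]}}{L_{[j]}(G^\circ)}\le e^{\delta n}.$$
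These follow from Lemma C.1, Chernoff's bound and Markov's inequality, respectively.

By Lemma E.1, each $U_j$ exceeds its value of $s\lceil n/p\rceil$ with probability at most $e^{-n}$. Taking $\delta$ small in (15) shows that
$$\{\sigma_{n+1}>e^{n(I+c_1/2)}\}\ \text{ is rare}.\tag{16}$$

**Step 4: late plays are far apart.** Let $\tau_n=\exp(n^{\zeta/2})$. Call wait $n$ *long* if $\sigma_{n+1}-\sigma_n>\tau_n$, and *short* otherwise.

Let $F_n$ be the data event on which (12) and (13) hold and $\ell\Lambda\le n^{\zeta/4}$. Its complement is rare. On $F_n$, for large $n$, Lemma C.2 puts the idle chain within $e^{-n^2}$ of $\pi$ after $\tau_n$ rounds, whatever its initial state.

Let $B$ be an event for the particles and the draw $G$, with $\Pi_n(B)\le\omega$ on $F_n$. A union bound over the rounds of the idle continuation gives
$$\mathbb P(F_n,\ \text{wait }n\text{ is long},\ \sigma_{n+1}\le t,\ B\text{ holds in round }\sigma_{n+1})\le t(\omega+e^{-n^2}).\tag{17}$$

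Let $E_n$ be the event that $\sigma_{n+1}>T_0$, wait $n$ is long, and wait $n+1$ is short. We claim that $(E_n)$ is rare.

On $E_n$, the index of $a$ exceeds $\mu^*-\varepsilon$ in both rounds $\sigma_{n+1}$ and $\sigma_{n+2}$. By (13), (16) and (17), outside rare events we have $\mathcal K_{\sigma_{n+1}}\le I-c_1$. Lemma 3.1(b) with $\delta=c_1/2$ then gives $\mathcal K_{\sigma_{n+2}}\le I-c_1/2$, again outside rare events.

By the choice of $\varepsilon$, this forces $\mu(\hat G)<\mu^*-2\varepsilon$ in round $\sigma_{n+2}$. So the index exceeds $\mu(\hat G)$ by more than $\varepsilon$ in one of the $\tau_{n+1}$ rounds after $\sigma_{n+1}$. By (F3), this has probability at most $2\tau_{n+1}e^{-cn}$, which proves the claim.

Let $X'\ge X$ be an integer-valued variable, with all moments finite, that bounds every $n$ for which $E_n$ or the event in (16) occurs. Put $t_*=\max(T_0,\sigma_{X'+2})$, so that $\log t_*\le\log T_0+C(X'+1)$.

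Suppose that wait $n$ is short, where $n>T_0$. If an earlier wait was long, let $j$ be the last such wait. Wait $j+1$ is then short, so either $\sigma_{j+1}\le T_0$ or $E_j$ occurs. In both cases $\sigma_{j+1}\le t_*$. Whether or not such a $j$ exists, we obtain
$$\sigma_{n+1}\le t_*+(n+1)\tau_n .$$
Round $\sigma_{n+1}$ comes after $T_0$ and plays $a$, so it is inflated. Step 1 gives
$$n\le\bar n(\sigma_{n+1})\le X+C(\log t_*)^{1/\zeta}+C\sqrt n .$$
Hence wait $n$ is long for every $n>X''$, where
$$X''=C\{1+X+T_0+(\log t_*)^{1/\zeta}\},\qquad\mathbb EX''<\infty.$$

**Step 5: counting plays.** Let $n_T=\lceil\log T/(I_a(\mu^*-\varepsilon)-2\varepsilon)\rceil$. For $n>X''$, play $n+1$ ends a long wait and has index above $\mu^*-\varepsilon$. By (12) and (17), for large $T$,
$$
\begin{aligned}
\mathbb EN_a(T)&\le n_T+1+\mathbb EX''+\sum_{n\ge n_T}\Big\{\mathbb P(F_n^c)+Te^{-n(I_a(\mu^*-\varepsilon)-\varepsilon)}+Te^{-n^2}\Big\}\\
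&=n_T+O(1).
\end{aligned}
$$
Letting $\varepsilon\downarrow0$ gives $\limsup_T\mathbb EN_a(T)/\log T\le1/I$.

This upper bound holds on every instance satisfying Assumption 1. So (2) applies to Algorithm 1 and gives the matching lower bound. ∎

## F Regret lower bound for bounded budgets

**Proof of Theorem 3.4.** Let $b\le\bar b$ and $\Delta\in(0,1/8]$. Fix all variances at $1$ and use uniform base measures.

- Arm 1 has locations in $[-1,2\Delta]$ and rewards $\mathcal N(\Delta,1)$.
- Arm 2 has locations in $[0,1]$ and rewards $\mathcal N(0,1)$.

Assumption 1 holds, and the index of arm 1 never exceeds $2\Delta$.

Let $A=[0,4\Delta]$, and run arm 2 as if it were played in each of the first $T$ rounds. Let $E$ be the event that none of its particles ever lies in $A$ and that every draw satisfies $G(A)<1/2$. On $E$ its index always exceeds $2\Delta$, so Algorithm 1 does play it throughout. Hence $R_T\ge\Delta T\,\mathbb P(E)$.

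Ratios of arm 2's kernels at $y$ are at most $e^{|y|+1}$. Suppose no particle lies in $A$, and a step in round $t$ draws a particle for reward $y$ given $j$ other particles. Then $j\ge\max(t-2,0)$, and the odds that the new particle falls in $A$ are at most
$$\frac{4\Delta\gamma_2e^{|y|+1}}{j+\gamma_2/2}\le\frac{C\Delta e^{|y|}}t,$$
where $C$ depends only on $\gamma_2$. The step therefore avoids $A$ with probability at least $\exp(-C\Delta e^{|y|}/t)$.

While no particle lies in $A$, the probability that $G(A)<1/2$ in round $t$ is a deterministic number $q_t>0$. By (F3), $1-q_t$ decays exponentially, so $\prod_tq_t>0$.

Condition on the rewards and the chosen sites, and multiply these bounds over the at most $\bar b+1$ steps in each round. Since $\mathbb Ee^{|Y|}<\infty$, Jensen's inequality gives
$$\mathbb P(E)\ge c\exp\Big\{-C\Delta(\bar b+1)\sum_{t\le T}\frac1t\Big\}\ge c'\,T^{-C\Delta(\bar b+1)},$$
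with $C$ still independent of $\Delta$. Choosing $\Delta$ so that $C\Delta(\bar b+1)\le\varepsilon$ completes the proof. ∎
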